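\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Wb}{\mathbb{W}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Intensity estimation from unordered covariate values]
{Minimax exponent for the intensity of a doubly stochastic Poisson process from the unordered values of a Brownian covariate at the events}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Events occur on a fixed time interval with intensity $nq(X_t)$, where $X$ is a Brownian motion with known volatility and unknown bounded drift. When the events and the path of $X$ are observed, Deschatre estimates a $\beta$-H\"older function $q$ at the rate $n^{-\beta/(2\beta+1)}$, on an interval where the local time of $X$ is bounded below. We determine what remains of this result when the path and the event times are both withheld, so that the data are only the unordered values of $X$ at the events. For $q$ between two positive constants and $\beta>1/2$, estimation is still possible, and the minimax exponent in $L_2$ is
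\[
\min\Big\{\frac{\beta}{4\beta+2},\ \frac{2\beta(2\beta-1)}{(4\beta-1)(\beta+1)}\Big\}.
\]
The two terms cross at $\beta=(1+\sqrt{17})/8$. The upper and lower bounds match up to constants from this value on, and up to a power of $\log n$ below it. No polynomial rate is possible for $\beta=1/2$, and no estimator is uniformly consistent for $\beta<1/2$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A rate of occurrence is a number of events divided by an exposure. To learn how often electricity prices spike at a given temperature, one counts the spikes recorded near that temperature and divides by the time spent there. Deschatre \cite{deschatre} gives a non parametric version of this computation for a doubly stochastic Poisson process with intensity $nq(X_t)$ on $[0,T]$, where $X$ is a continuous It\^o semimartingale. The exposure at level $x$ is then the local time $l_T^x$. On an interval where the local time is bounded below, his local polynomial estimator attains the optimal rate $n^{-\beta/(2\beta+1)}$ for smoothness $\beta$. This estimator uses two things: the list of the values of $X$ at the events, and the local time, which requires the path of $X$.

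\medskip
The rate cannot be improved, but one may hope to weaken the observation scheme. We ask whether the list alone is enough. The expected answer is no. The list is a Poisson process with intensity $nq(x)l_T^x$, and many events near $x$ may mean that $x$ is dangerous or only that $X$ stayed there. The horizon is fixed, so the local time does not average out to a known density. A related obstacle is familiar for presence-only data in ecology, where absolute rates are not identified without strong parametric assumptions \cite{hastie}.

\medskip
Accordingly, the literature on covariate-driven intensities keeps some access to the exposure. The covariate is observed throughout the window in the kernel methods of \cite{utikal,nielsen}, in the Bayesian results of \cite{dolmeta1,dolmeta2} and in the minimax results of \cite{yara}. In \cite{klutchnikoff} it is observed at finitely many random times. In \cite{delattre} a Brownian covariate is latent, but the event times are observed. We know of no earlier rate or lower bound for a single path when both the path and the times are missing.

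\subsection{Objectives and results}
We show that the list does determine $q$ when $X$ is a Brownian motion with bounded drift and $q$ is smoother than the local time, and we find the price. The reason is that the roughness of a local time reveals its size: $x\mapsto l_T^x$ has quadratic variation $4l_T^x\,dx$ \cite{bouleau,perkins}. The product $f=ql_T$ thus has quadratic variation $4qf\,dx$, and $q$ can be read from $f$.

\medskip
We take the volatility to be known and $q$ to lie between two positive constants. As in \cite{deschatre}, we condition on a lower bound for the local time and measure the error in $L_2$. Put $\beta_*=(1+\sqrt{17})/8\approx0.64$ and
\begin{equation}\label{kappa}
\kappa(\beta)=
\begin{cases}
\dfrac{\beta}{4\beta+2}, & \beta\geq\beta_*,\\[3mm]
\dfrac{2\beta(2\beta-1)}{(4\beta-1)(\beta+1)}, & \dfrac12<\beta<\beta_*.
\end{cases}
\end{equation}
For every $\beta>1/2$, this is the smaller of the two expressions. An explicit estimator, tuned with the knowledge of $\beta$, attains the rate $n^{-\kappa(\beta)}$ (Proposition \ref{upper}). Our main results are the following lower bounds, which hold even if the drift is known to be zero.
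\begin{itemize}
\item For $\beta\geq\beta_*$, the rate $n^{-\kappa(\beta)}$ is optimal (Proposition \ref{lowersmooth}). The exponent of \cite{deschatre} is exactly halved.
\item For $1/2<\beta<\beta_*$, it is optimal up to a factor $(\log n)^6$ (Proposition \ref{lowerrough}). In particular there is no polynomial rate at $\beta=1/2$.
\item For $\beta<1/2$, the minimax risk is bounded away from zero (Proposition \ref{impossible}).
\end{itemize}

\medskip
By the Ray--Knight theorem \cite{ray,knight}, $\sqrt f$ behaves like $\sqrt q$ times a Brownian motion. The closest earlier work is therefore on volatility estimation under noise. There the parametric rate $n^{-1/4}$ is due to Gloter and Jacod \cite{gloter}. The rate $n^{-\beta/(4\beta+2)}$ appears, for sufficiently smooth volatility, in Munk and Schmidt-Hieber \cite{munk}, who also consider a function multiplied by a Brownian motion, and in Rei\ss{} \cite{reiss}. Our statistic is a Poisson analogue of the pre-averaged squares of \cite{jacod}. Two other known ideas lie behind the second line of \eqref{kappa}. A rough signal can imitate a variance \cite{wang}, and a quadratic statistic can use frequencies at which the signal lies below the noise \cite{bickel}.

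\medskip
We have not met the second exponent in \eqref{kappa} elsewhere, and its lower bound is the main difficulty of the paper. A prior on $q$ must be independent of $X$, while the effect of the oscillations of $q$ is multiplied by the local time. This dependence could be used to tell the two sources of roughness apart. We conceal it with a random variance field built from a random walk on the affine group. The walk is indexed by the dyadic tree used for the multi-scale random walk of Dekel, Ding, Koren and Peres \cite{dekel}.

\medskip
Section \ref{setting} describes the model, Section \ref{estimation} the estimator and Section \ref{lower} the lower bounds. Proposition \ref{lowerrough} is proved in Section \ref{mainproof}, and the remaining statements in Section \ref{otherproofs}.

\section{Statistical setting}\label{setting}

Fix $T>0$, $I=[0,1]$, $\nu\in(0,1)$ and $0<\rho<1<L$.

\begin{assumption}\label{assX}
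The covariate is
\[
X_t=x_0+\int_0^t\mu_s\,ds+W_t,\qquad 0\leq t\leq T,
\]
where $x_0\in I$, $W$ is a standard Brownian motion, and $\mu$ is progressively measurable with $|\mu|\leq\bar\mu$ for a constant $\bar\mu$.
\end{assumption}

Another compact interval, or another known constant volatility, reduces to this case by rescaling space and time. Let $l^x=l^x_T$ be the continuous occupation density of $X$ on $[0,T]$, and let $l^*=\sup_xl^x$. Given $X$, the event times $T_1,T_2,\dots$ form a Poisson process on $[0,T]$ with intensity $nq(X_t)$. The only observation is the point measure
\[
\Xi=\sum_{i:\,X_{T_i}\in I}\delta_{X_{T_i}}.
\]
Given $X$, it is a Poisson process on $I$ with intensity $nq(x)l^x$. Throughout, an estimator is a measurable function of $\Xi$.

\medskip
For $\beta>0$, let $\lfloor\beta\rfloor$ be the largest integer strictly smaller than $\beta$. Let $\Lambda_\beta$ be the set of functions $q:I\to[\rho,L]$ such that
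\[
|q^{(\lfloor\beta\rfloor)}(x)-q^{(\lfloor\beta\rfloor)}(y)|\leq L|x-y|^{\beta-\lfloor\beta\rfloor},\qquad x,y\in I.
\]
This is the class of \cite{deschatre}, with a uniform upper bound on $q$. We use the same conditioning event and the same loss:
\[
D=\Big\{\inf_{x\in I}l^x\geq\nu T\Big\},\qquad
\mathbf R(\tilde q,\beta)=\sup_{q\in\Lambda_\beta}\E\big(\|\tilde q-q\|_I^2\mid D\big),
\]
where $\|\cdot\|_I$ is the norm of $L_2(I)$.

\medskip
The letters $c$ and $C$ denote positive constants whose values may change. They may depend on $T,\nu,\rho,L,\bar\mu,\beta$ and on the auxiliary functions and integers fixed below, but not on $n$, $q$, $x_0$, $\mu$ or the bandwidths. We write $\|\cdot\|_p$ for the norm of $L_p(\Pb)$, $\TV$ for the total variation distance and $\KL$ for the Kullback divergence.

\medskip
The lower bounds use a comparison of $\sqrt l$ with a Brownian motion indexed by $I$. Fix $r>0$ with $\nu T<r^2<T$, and then $\eta\in(0,r/3)$ so small that
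\[
\nu T<(r-3\eta)^2,\qquad (r+3\eta)^2<T,\qquad \rho\leq(1\pm3\eta/r)^2\leq L.
\]
Let $G$ be the set of continuous functions $R$ on $I$ with $\sup_I|R-r|\leq3\eta$.

\begin{proposition}\label{localtime}
Under Assumption \ref{assX}, the following statements hold.
\begin{enumerate}
\item[(i)] For $p\geq1$ and $x,y\in I$, $\|l^*\|_p\leq C_p$ and $\|l^x-l^y\|_p\leq C_p|x-y|^{1/2}$.
\item[(ii)] Suppose that $\mu=0$. There is a law $\Wb$ of a Brownian motion $(R_x)_{x\in I}$, with a random starting point in $[r-\eta,r+\eta]$, such that
\[
\Pb\big((\sqrt{l^x})_{x\in I}\in A\big)\geq c\,\Wb(A)\qquad\text{for every measurable }A\subset G.
\]
\item[(iii)] $\Pb(D)\geq c$.
\end{enumerate}
\end{proposition}

\begin{remark}
The volatility has to be known. Take $1<\sigma^2<\min(L,1/\nu)$, and compare $X_t=x_0+W_t$, $q\equiv1$, with $X_t=x_0+W_{\sigma^2t}$, $q\equiv\sigma^2$. The intensity of $\Xi$ is $n$ times the local time of $x_0+W$, taken at time $T$ in the first model and at time $\sigma^2T$ in the second. With positive probability these local times agree on $I$ and $D$ holds in both models. This follows from the proof of (ii), with $\nu\sigma^2$ in place of $\nu$ and a longer final stay below $0$. Hence no estimator is consistent in both models.
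\end{remark}

\section{Local polynomial estimation}\label{estimation}

In this section $\beta>1/2$ and $\gamma=\min(\beta,1)$. We use two bandwidths $\delta\leq h\leq1$, both powers of $1/2$. Roughness is measured at scale $\delta$ and averaged at scale $h$. Fix an integer $m\geq\lfloor\beta\rfloor$.

\subsection{Estimation of the quadratic variation}
Let $\Psi$ be a $C^\infty$ function with support in $(0,1)$ and $\int(\Psi')^2=1/4$. Put $x_k=k\delta$, $J_k=[x_k,x_{k+1})$ and $\psi_k(x)=\Psi''(x/\delta-k)$. Here and in the proof of Proposition \ref{energy}, $x_k$ always denotes this grid point, and the starting point of $X$ is written $X_0$. Define
\[
\hat E_k=\frac1{n^2\delta^2}\Big[\Big(\int\psi_k\,d\Xi\Big)^2-\int\psi_k^2\,d\Xi\Big].
\]
The measure $\Xi/n$ estimates $q(x)l^x\,dx$. The next proposition shows that the $\hat E_k$ estimate $q(x)^2l^x\,dx$.

\begin{proposition}\label{energy}
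Let Assumption \ref{assX} hold and let $q\in\Lambda_\beta$, $\beta>1/2$. Let $H\subset I$ be a dyadic interval of length $h$, and let $u:H\to[-1,1]$ have Lipschitz constant at most $m/h$. Then
\[
\E\Big(\frac1h\sum_{J_k\subset H}u(x_k)\hat E_k-\frac1h\int_Hu(x)q(x)^2l^x\,dx\Big)^2
\leq C\Big(\delta^{4\gamma-2}+\frac\delta h+\frac1{n^2h\delta^3}\Big).
\]
\end{proposition}

The three terms come from the roughness of $q$, the randomness of the local time and the Poisson noise.

\subsection{Rate of convergence}
On a dyadic interval $H=[y,y+h)$, let $U(x)$ be the column vector with entries $((x-y)/h)^j$, $0\leq j\leq m$. Set
\[
\hat B=\frac1{nh}\int_HUU^T\,d\Xi,\qquad \hat Y=\frac1h\sum_{J_k\subset H}U(x_k)\hat E_k.
\]
For $x\in H$, let $\hat q(x)$ be the point of $[\rho,L]$ closest to $U(x)^T\hat B^{-1}\hat Y$. If $\hat B$ is singular, put $\hat q=1$ on $H$. The bandwidths will be
\begin{align}
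\delta&\asymp n^{-1/2}, & h&\asymp n^{-1/(4\beta+2)} &&\text{if }\beta\geq\beta_*,\label{bandsmooth}\\
\delta&\asymp n^{-2\beta/\Gamma}, & h&\asymp n^{-2(2\beta-1)/\Gamma} &&\text{if }1/2<\beta<\beta_*,\label{bandrough}
\end{align}
where $\Gamma=(4\beta-1)(\beta+1)$ and each value is rounded down to a power of $1/2$.

\begin{proposition}\label{upper}
Under Assumption \ref{assX} and for $\beta>1/2$,
\begin{equation}\label{riskbound}
\mathbf R(\hat q,\beta)\leq C\Big(h^{2\beta}+\delta^{4\gamma-2}+\frac\delta h+\frac1{n^2h\delta^3}\Big).
\end{equation}
With the choice \eqref{bandsmooth} or \eqref{bandrough}, $\mathbf R(\hat q,\beta)\leq Cn^{-2\kappa(\beta)}$.
\end{proposition}

The estimator does not use $T$, $\nu$, the starting point or the drift.

\section{Minimax lower bounds}\label{lower}

In this section $X=x_0+W$ with $x_0\in I$ known, and
\[
\mathbf R_n(\beta)=\inf_{\tilde q}\mathbf R(\tilde q,\beta),
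\]
where the infimum is over all estimators based on $\Xi$.

\begin{proposition}\label{lowersmooth}
For $\beta>1/2$ and $n$ large enough, $\mathbf R_n(\beta)\geq cn^{-\beta/(2\beta+1)}$. Hence $\mathbf R_n(\beta)\asymp n^{-2\kappa(\beta)}$ for $\beta\geq\beta_*$.
\end{proposition}

Below $\beta_*$, the oscillations of $q$ at scale $n^{-1/2}$ bias the quadratic variation too much. The estimator then moves to a finer scale, where the Poisson noise is larger. The next result shows that no other use of the data gives a better exponent.

\begin{proposition}\label{lowerrough}
For $1/2<\beta<\beta_*$ and $n$ large enough,
\[
\mathbf R_n(\beta)\geq c\,n^{-2\kappa(\beta)}(\log n)^{-12}.
\]
\end{proposition}

We have $\Lambda_\beta\subset\Lambda_{1/2}$ for $1/2<\beta\leq1$, and $\kappa(\beta)\to0$ as $\beta\downarrow1/2$. Therefore $n^t\,\mathbf R_n(1/2)\to\infty$ for every $t>0$. Below $1/2$, the function $q$ can itself look like a local time, and the two factors of $ql$ can be exchanged.

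\begin{proposition}\label{impossible}
For $0<\beta<1/2$, $\inf_{n\geq1}\mathbf R_n(\beta)>0$.
\end{proposition}

\begin{remark}
We do not know whether a logarithmic factor is needed in Proposition \ref{lowerrough}, or whether $\mathbf R_n(1/2)$ tends to zero. Data-driven selection of $(h,\delta)$ is not studied here.
\end{remark}

\section{Proof of Proposition \ref{lowerrough}}\label{mainproof}

We need two auxiliary results. The first is a form of Assouad's lemma \cite{tsybakov}, which reduces the problem to one interval of length $h$.

Let $s$ be a random continuous function on $[0,h]$, and let $R$ be an independent Brownian motion started at $r_0$. Denote by $\Qc(s,r_0)$ the joint law of $R_h$ and of a point process on $[0,h]$ which, given $(s,R)$, is Poisson with intensity $ns^2R^2$. Put
\[
p_*=\Wb\Big(\sup_I|R-r|\leq2\eta\Big)>0.
\]

\begin{proposition}\label{assouad}
Let $h=h_n\to0$ with $1/h$ an integer, and let $a=a_n>0$. For $\omega\in\{0,1\}$, let $s^\omega$ be a random element of a set $\mathcal S_\omega$ of continuous functions on $[0,h]$. Suppose that, for $n$ large enough,
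\begin{enumerate}
\item[(i)] every concatenation of $1/h$ functions $s^2$ with $s\in\mathcal S_0\cup\mathcal S_1$ belongs to $\Lambda_\beta$;
\item[(ii)] $\int_0^h(s^2-\tilde s^2)^2\geq ca^2h$ for all $s\in\mathcal S_0$ and $\tilde s\in\mathcal S_1$;
\item[(iii)] $\TV(\Qc(s^0,r_0),\Qc(s^1,r_0))\leq p_*/2$ whenever $|r_0-r|\leq2\eta$.
\end{enumerate}
Then $\mathbf R_n(\beta)\geq ca^2$ for $n$ large enough.
\end{proposition}

The second is the chain rule for the Kullback divergence, with hidden variables and stopping.

\begin{proposition}\label{chain}
Let $Y=(Y_1,\dots,Y_M)$ be a real sequence adapted to a filtration $(\mathcal H_k)_{0\leq k\leq M}$. Let $\mathbb S$ be a law on $\mathbb R^M$ with successive conditional laws $S_k(\cdot\mid y_1,\dots,y_{k-1})$. Define the cost of step $k$ by
\[
\Delta_k=\KL\big(\mathcal L(Y_k\mid\mathcal H_{k-1})\,\big\|\,S_k(\cdot\mid Y_1,\dots,Y_{k-1})\big).
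\]
Then, for every $t>0$,
\[
\TV(\mathcal L(Y),\mathbb S)\leq\Pb\Big(\sum_k\Delta_k>t\Big)+\sqrt{t/2}.
\]
\end{proposition}

We also use two standard facts. The laws $P_f$ and $P_g$ of Poisson processes with intensities $f$ and $g$ satisfy
\begin{equation}\label{poissontv}
\TV(P_f,P_g)^2\leq\int(\sqrt f-\sqrt g)^2.
\end{equation}
For normal laws, with $t=\sigma_1/\sigma_2$,
\begin{equation}\label{gausskl}
\KL\big(\Nc(m_1,\sigma_1^2)\,\|\,\Nc(m_2,\sigma_2^2)\big)=\frac{(m_1-m_2)^2}{2\sigma_2^2}+\frac{t^2-1-\log t^2}2.
\end{equation}

\subsection{Proof of Proposition \ref{assouad}}
Consider the auxiliary model in which $R$ has law $\Wb$ and, given $R$, $\Xi$ is Poisson with intensity $nqR^2$. If $\sqrt l\in G$ then $D$ holds. So Proposition \ref{localtime} (ii) gives, for every estimator $\tilde q$ and every $q$,
\begin{equation}\label{transfer}
\E\big(\|\tilde q-q\|_I^2\mid D\big)\geq c\,\E^{\mathrm{aux}}\big(\|\tilde q-q\|_I^2\,\one_{R\in G}\big).
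\end{equation}
Split $I$ into $1/h$ cells. Independently on each cell, and independently of $R$, draw a fair bit $\omega$ and let $q$ be a translated copy of $(s^\omega)^2$. By (i), this prior is carried by $\Lambda_\beta$.

Fix a cell $(y,y+h)$. Let $\hat\omega$ be the index of the set $\{s^2:s\in\mathcal S_\omega\}$ that is closer to $\tilde q$ in $L_2$ of this cell. By (ii), the loss on the cell is at least $ca^2h$ when $\hat\omega\neq\omega$.

Let $P_\omega$ be the probability given the bit of this cell, and let $G'$ be the event that $|R-r|\leq2\eta$ on $I\setminus(y,y+h)$. Condition on $q$ outside the cell and on $R$ over $[0,y]$. Then $R_{y+h}$ and the restriction of $\Xi$ to the cell have joint law $\Qc(s^\omega,R_y)$. The rest of $\Xi$ and the path of $R$ after $y+h$ are drawn from a kernel that does not depend on $\omega$. Hence (iii) gives
\[
P_0(\hat\omega=1,G')+P_1(\hat\omega=0,G')\geq\Wb(G')-p_*/2\geq p_*/2.
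\]
On $G'\setminus\{R\in G\}$, the path moves by more than $\eta$ within the cell. The probability of this tends to $0$, uniformly over the cells. For large $n$, each cell therefore contributes at least $ca^2h$ to the prior average of the right side of \eqref{transfer}. Summing over the cells gives the result.

\subsection{Proof of Proposition \ref{chain}}
Put $Y'_k=Y_k$ as long as $\Delta_1+\dots+\Delta_k\leq t$. This condition is $\mathcal H_{k-1}$-measurable. From the first step at which it fails, draw $Y_k'$ from $S_k(\cdot\mid Y'_1,\dots,Y'_{k-1})$ using independent randomness. In the enlarged filtration, the costs of $Y'$ have sum at most $t$. By convexity of the divergence, conditioning only on $Y_1',\dots,Y_{k-1}'$ cannot increase the expected cost of step $k$. The chain rule gives $\KL(\mathcal L(Y')\|\mathbb S)\leq t$. We conclude by Pinsker's inequality and the bound $\Pb(Y\neq Y')\leq\Pb(\sum_k\Delta_k>t)$.

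\subsection{Proof of Proposition \ref{lowerrough}}
Take $h$ and $\delta$ as in \eqref{bandrough}. Put $K=h/\delta$, which is a power of $2$, and $\varphi=n^{-\kappa(\beta)}$. Then
\begin{equation}\label{calibration}
\varphi\asymp h^\beta\asymp\delta^{2\beta-1},\qquad n^2h\delta^3\varphi^2\asymp1.
\end{equation}
Since $1/2<\beta<\beta_*<1$, we have $1/2<2\beta/\Gamma<2/3$, and
\begin{equation}\label{small}
h,\quad\varphi,\quad\frac h\varphi,\quad\frac{\varphi^2}h,\quad\frac1K,\quad n\delta^2,\quad\frac1{n\delta}\qquad\text{are all }O(n^{-c}).
\end{equation}
Set
\[
\lambda=\log n,\qquad\epsilon=\varphi\lambda^{-3},\qquad\tau=\lambda^{-2},\qquad a=\varphi\lambda^{-6}.
\]
We check the conditions of Proposition \ref{assouad} with this value of $a$. Throughout, $n$ is large and all estimates are uniform in $|r_0-r|\leq2\eta$. From now on a subscript $i\in\{0,\dots,K\}$ denotes the value at the grid point $i\delta$.

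\medskip
\paragraph{\bf Construction of the prior}
For $1\leq i\leq K$, define the parent $i'$ of $i$ by subtracting from $i$ the largest power of $2$ that divides it. Any index reaches $0$ after at most $C\lambda$ such steps. At most $K2^{-j}$ indices have $i-i'=2^j$, so
\begin{equation}\label{tree}
\sum_{i=1}^K(i-i')\leq CK\lambda,\qquad\sum_{i=1}^K(i-i')^2\leq2K^2.
\end{equation}
Let $\xi_i,\xi_i',\xi_i''$ be independent standard normal variables, independent of $R$. Starting from $\alpha_0=0$ and $v_0=\epsilon$, define
\begin{equation}\label{field}
\alpha_i=\alpha_{i'}+\tau\xi_i',\qquad v_i=v_{i'}+\epsilon\tau e^{\alpha_i}\xi_i'',\qquad1\leq i\leq K.
\end{equation}
Next define a pinned random walk with variance profile $v$ by $\zeta_0=0$ and
\[
\zeta_{i+1}=\frac{K-i-1}{K-i}\Big(\zeta_i+\sqrt{\delta|v_i|}\,\xi_i\Big),\qquad0\leq i<K.
\]
Note that $\zeta_K=0$. Fix a nonzero $C^\infty$ function $\Phi$ with values in $[0,1]$ and support in $(0,1)$. Let $s=s^\omega$ be the linear interpolation of the values
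\[
s_i=1+\omega a\,\Phi(i/K)+\zeta_i.
\]
The reason for \eqref{field} is that the variance of $sR$ per unit length is close to $s_i^2+v_iR_i^2$, an affine image of $v_i$. The form of the recursion \eqref{field} is preserved by increasing affine maps of $v$, and we shall see that it is nearly preserved when the map varies slowly with $i$.

\medskip
\paragraph{\bf Control of the prior}
Let $\mathcal E_0$ be the event on which, for all $0\leq i<j\leq K$,
\[
|\alpha_j|\leq1,\qquad\epsilon/2\leq v_j\leq2\epsilon,\qquad|\zeta_j-\zeta_i|\leq\lambda\sqrt{\epsilon\delta(j-i)}.
\]
Let $\mathcal E$ be the part of $\mathcal E_0$ on which also $|R_j-R_i|\leq\lambda\sqrt{\delta(j-i)}$ for all $i<j$. We claim that $\Pb(\mathcal E)\to1$.

With probability tending to one, all the $|\xi_i'|$ and $|\xi_i''|$ are at most $2\sqrt\lambda$. Summing along ancestors then gives $|\alpha_i|\leq C\lambda^{-1/2}$ and $|v_i-\epsilon|\leq C\epsilon\lambda^{-1/2}$. Moreover,
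\[
\zeta_i=(K-i)\sum_{k<i}\frac{\sqrt{\delta|v_k|}\,\xi_k}{K-k}.
\]
Given $v$ with $\max_k|v_k|\leq2\epsilon$, the difference $\zeta_j-\zeta_i$ is thus centered normal, with variance at most
\[
2\epsilon\delta\Big((j-i)+\frac{(j-i)^2}{K-i}\Big)\leq4\epsilon\delta(j-i).
\]
Gaussian tail bounds for $\zeta$ and $R$, summed over at most $n^2$ pairs, prove the claim.

On $\mathcal E_0$, the interpolated function $\zeta$ satisfies
\[
|\zeta(x)-\zeta(y)|\leq C\lambda\sqrt\epsilon\,\min\big(|x-y|^{1/2},\delta^{-1/2}|x-y|\big)\leq C\lambda^{-1/2}|x-y|^\beta,
\]
by \eqref{calibration}. Also $\sup|\zeta|\leq\lambda\sqrt{\epsilon h}=o(a)$, by \eqref{small}. The interpolated bump has $\beta$-H\"older constant at most $Cah^{-\beta}=o(1)$. Hence $s^2-1$ vanishes at $0$ and $h$, is $O(a)$, and has $\beta$-H\"older constant $o(1)$.

Let $\mathcal S_\omega$ be the set of realizations of $s^\omega$ on $\mathcal E_0$. The preceding bounds give condition (i). They also give (ii), since the interpolated bump has squared norm of order $a^2h$ and $\zeta=o(a)$. Conditioning the prior on $\mathcal E_0$ changes $\Qc(s^\omega,r_0)$ by $o(1)$ in total variation. It therefore suffices to show, for the unconditioned priors, that the distance in (iii) tends to zero.

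\medskip
\paragraph{\bf Separation of the two scales}
Write $R=\bar R+b$, where $\bar R$ interpolates the $R_i$ linearly. The function $b$ consists of $K$ independent Brownian bridges, independent of all the grid variables. Put $F_i=s_iR_i$ and let $\bar F$ be the linear interpolation of the $F_i$. Since $s_K=1$, $F_K$ is the value of $R$ at $h$.

Write $\Qc_\omega=\Qc(s^\omega,r_0)$. Let $\tilde\Qc_\omega$ be the joint law of $F_K$ and of a conditionally Poisson process with intensity $n(\bar F+b)^2$. It is obtained from the law $\mathcal L_\omega(F)$ of $(F_i)_{i\leq K}$ by a kernel that does not depend on $\omega$. Therefore
\begin{equation}\label{split}
\TV(\Qc_0,\Qc_1)\leq\TV\big(\mathcal L_0(F),\mathcal L_1(F)\big)+\sum_{\omega=0,1}\TV(\Qc_\omega,\tilde\Qc_\omega).
\end{equation}
On $\mathcal E$ we have
\begin{equation}\label{onE}
c\leq R_i\leq C,\qquad|s_i-1|\leq2a,\qquad|s_j-s_i|\leq Ca\frac{j-i}K+\lambda\sqrt{\epsilon\delta(j-i)}.
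\end{equation}

\medskip
\paragraph{\bf Control of the grid values}
Define
\[
\theta_i=\alpha_i+\log R_i^2,\qquad w_i=s_i^2+v_iR_i^2.
\]
The initial values $(F_0,\theta_0,w_0)=(r_0,\log r_0^2,1+\epsilon r_0^2)$ do not depend on $\omega$. Let $\mathbb S$ be the law under which, for $i=1,\dots,K$, one draws successively
\begin{gather*}
F_i\sim\Nc\big(F_{i-1},\delta\max(w_{i-1},1/2)\big),\\
\theta_i\sim\Nc(\theta_{i'},\tau^2),\qquad w_i\sim\Nc\big(w_{i'},\epsilon^2\tau^2e^{2\theta_i}\big).
\end{gather*}
This law does not depend on $\omega$ either. We apply Proposition \ref{chain} to the sequence $(F_1,\theta_1,w_1,\dots,F_K,\theta_K,w_K)$. At the three steps with index $i$, the filtration reveals $(\xi_{i-1},R_i)$, then $\xi_i'$, then $\xi_i''$. We bound the three kinds of costs on $\mathcal E$.

\smallskip
\emph{The steps $\theta_i$.} The true conditional law is $\Nc(\theta_{i'}+\log(R_i^2/R_{i'}^2),\tau^2)$. By \eqref{gausskl} and \eqref{tree}, the total cost is at most
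\[
\frac C{\tau^2}\sum_i\lambda^2\delta(i-i')\leq C\lambda^7h\longrightarrow0.
\]

\smallskip
\emph{The steps $w_i$.} The true conditional law is normal, with mean $s_i^2+v_{i'}R_i^2$ and variance
\[
\epsilon^2\tau^2e^{2\alpha_i}R_i^4=\epsilon^2\tau^2e^{2\theta_i}.
\]
This is exactly the variance under $\mathbb S$, and it is at least $c\epsilon^2\tau^2$. By \eqref{onE}, the two means differ by
\[
\big|s_i^2-s_{i'}^2+v_{i'}(R_i^2-R_{i'}^2)\big|\leq Ca\frac{i-i'}K+C\lambda\sqrt{\epsilon\delta(i-i')}.
\]
By \eqref{tree} and \eqref{small}, the total cost is at most
\[
C\,\frac{a^2+\lambda^3\epsilon h}{\epsilon^2\tau^2}=C\Big(\lambda^{-2}+\lambda^{10}\frac h\varphi\Big)\longrightarrow0.
\]

\smallskip
\emph{The steps $F_{i+1}$.} Fix the past up to $w_i$, and let $\E_\xi$ denote integration over $\xi_i$ alone. The true conditional law of $F_{i+1}$ is the mixture over $\xi_i$ of $\Nc(s_{i+1}R_i,\delta s_{i+1}^2)$. Since $v_i>0$ and $w_i\geq1/2$, its conditional law under $\mathbb S$ is the mixture over $\xi_i$ of
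\[
\Nc\big((s_i+\sqrt{\delta v_i}\,\xi_i)R_i,\ \delta s_i^2\big).
\]
Put $t_i=s_{i+1}/s_i$ and $g_i=s_{i+1}-s_i-\sqrt{\delta v_i}\,\xi_i$. By joint convexity of the divergence and \eqref{gausskl}, the cost is at most
\[
\frac C\delta\,\E_\xi g_i^2+\E_\xi\big(t_i^2-1-\log t_i^2\big).
\]
The variable $t_i$ is normal, with mean within $1/4$ of $1$ and some variance $\sigma^2$. For $|t|\geq1/2$ we have $t^2-1-\log t^2\leq C(t-1)^2$. On $[-1/2,1/2]$ this function is integrable, and if $\sigma>0$ the density of $t_i$ there is at most $\sigma^{-1}e^{-1/(32\sigma^2)}\leq C\sigma^2$. The second term is therefore at most $C\E_\xi(t_i-1)^2\leq C(\epsilon\delta+\E_\xi g_i^2)$. Finally,
\[
g_i=\omega a\Big(\Phi\Big(\frac{i+1}K\Big)-\Phi\Big(\frac iK\Big)\Big)-\frac{\zeta_i+\sqrt{\delta v_i}\,\xi_i}{K-i},
\]
and $\zeta_i^2=(\zeta_K-\zeta_i)^2\leq\lambda^2\epsilon\delta(K-i)$ on $\mathcal E$. The total cost is at most
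\[
C\sum_{i<K}\Big(\frac{a^2}{K^2\delta}+\frac{\lambda^2\epsilon}{K-i}+\epsilon\delta\Big)\leq C\Big(\frac{a^2}h+\lambda^3\epsilon+\epsilon h\Big)\longrightarrow0.
\]

\smallskip
By Proposition \ref{chain}, the law of $(F,\theta,w)$ is within $o(1)$ of $\mathbb S$ for both values of $\omega$. The first term of \eqref{split} thus tends to zero.

\medskip
\paragraph{\bf Control between the grid points}
Fix $\omega$ and a realization of the grid variables in $\mathcal E$. We must compare the mixtures over $b$ of the Poisson laws with intensities $n(s\bar R+sb)^2$ and $n(\bar F+b)^2$.

By \eqref{onE} and \eqref{small}, $|s_{i+1}-s_i|\leq\sqrt\delta$. Between two consecutive grid points,
\[
|s\bar R-\bar F|\leq|s_{i+1}-s_i|\,|R_{i+1}-R_i|\leq\lambda\delta.
\]
By \eqref{poissontv}, replacing $s\bar R$ by $\bar F$ costs at most $(nh\lambda^2\delta^2)^{1/2}=o(1)$ in total variation. We may also condition each bridge on $\sup|b|\leq\lambda\sqrt\delta$, which changes each law by at most $2Ke^{-2\lambda^2}$. The conditioned bridges remain independent and symmetric.

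It remains to compare the intensities $n(\bar F+gb)^2$ for $g=s$ and $g=1$. Both mixtures are products over the $K$ grid intervals, so we fix one such interval $J$. Let $P_*$ be the Poisson law on $J$ with intensity $n\bar F^2$, and let $\|\cdot\|$ be the norm of $L_2(J,n\bar F^2dx)$ or of its tensor powers. Put
\[
u_g=(1+gb/\bar F)^2-1,\qquad z=n\delta^2\lambda^2=o(1).
\]
The mixture has density $\bar L_g=\E_bL(u_g)$ with respect to $P_*$, where
\[
L(u)=\exp\Big(\int_J\log(1+u)\,d\Xi-n\int_Ju\bar F^2\Big).
\]
Since $\E_*L(u)L(\tilde u)=e^{\langle u,\tilde u\rangle}$, expanding the exponential gives
\[
\E_*(\bar L_s-\bar L_1)^2=\sum_{k\geq1}\frac1{k!}\big\|\E_bu_s^{\otimes k}-\E_bu_1^{\otimes k}\big\|^2.
\]
We have $\|u_g\|^2\leq Cz$ and $\|u_s-u_1\|^2\leq Ca^2z$. By telescoping the tensor product, the squared norm in the $k$-th term is at most $k^2a^2(Cz)^k$. For $k=1$ the symmetry of $b$ gives more. Indeed $\E_b(u_s-u_1)=(s^2-1)\E_bb^2/\bar F^2$, whose squared norm is at most $Ca^2n\delta^3\lambda^4\leq Ca^2z^2$. Hence
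\begin{equation}\label{l2mix}
\E_*(\bar L_s-\bar L_1)^2\leq Ca^2z^2.
\end{equation}

To pass to the Hellinger distance, we bound $\bar L_1$ from below. By symmetry,
\[
\E_b\log(1+u_1)=\E_b\log(1-b^2/\bar F^2)\geq-C\lambda^2\delta,\qquad\E_bu_1\leq C\lambda^2\delta.
\]
Jensen's inequality gives $\log\bar L_1\geq-C\lambda^2\delta(\Xi(J)+n\delta)$. So $\bar L_1\geq1/2$ on $\{\Xi(J)\leq C_1n\delta\}$, for any fixed $C_1$ and large $n$. All the intensities are at most $Cn$. If $C_1$ is large, the complementary event therefore has probability at most $e^{-cn\delta}$ under both mixtures. With \eqref{l2mix},
\[
\E_*\Big(\sqrt{\bar L_s}-\sqrt{\bar L_1}\Big)^2\leq Ca^2z^2+2e^{-cn\delta}.
\]
Squared Hellinger distances are subadditive over products. By \eqref{calibration} and \eqref{small}, their sum over the $K$ intervals is at most
\[
Ca^2\lambda^4n^2h\delta^3+2Ke^{-cn\delta}\leq C\lambda^{-8}.
\]
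Since $\Pb(\mathcal E)\to1$, we obtain $\TV(\Qc_\omega,\tilde\Qc_\omega)\to0$.

\medskip
All the terms of \eqref{split} tend to zero, so condition (iii) holds. Proposition \ref{assouad} gives $\mathbf R_n(\beta)\geq ca^2=cn^{-2\kappa(\beta)}(\log n)^{-12}$.

\section{Other proofs}\label{otherproofs}

\subsection{Proof of Proposition \ref{localtime}}
(i) Since $\langle X\rangle_t=t$, $l$ is the semimartingale local time of $X$. For a continuous semimartingale with martingale part $M$ and finite variation part $A$, the Barlow--Yor inequality \cite{barlow} gives
\[
\|l^*\|_p\leq C_p\Big\|\langle M\rangle_T^{1/2}+\int_0^T|dA|\Big\|_p.
\]
This proves the first bound. For $x<y$, Tanaka's formula gives
\[
|l^x-l^y|\leq2(y-x)+2\Big|\int_0^T\one_{x<X_t\leq y}\,dX_t\Big|.
\]
The martingale part of the integral has bracket at most $(y-x)l^*$, and its drift part is at most $\bar\mu(y-x)l^*$ in absolute value. The Burkholder--Davis--Gundy inequality gives the second bound.

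\medskip
(ii) Continue the Brownian motion beyond time $T$. Let $S$ be its hitting time of $-1$ and let $Z_x$ be its local time at level $x$ and time $S$. We use the Ray--Knight theorem \cite{ray,knight}; see also \cite[Chapter XI]{revuz}. It states that $(Z_x)_{x\geq-1}$ is a Markov process started from $0$, which is a squared Bessel process of dimension $2$ on $[-1,x_0]$ and of dimension $0$ on $[x_0,\infty)$. Put $t_0=(T-(r+3\eta)^2)/2$ and
\begin{align*}
E_1&=\Big\{\int_{-1}^0Z_x\,dx\leq t_0,\ |\sqrt{Z_0}-r|\leq\eta\Big\}, & E_2&=\big\{(\sqrt{Z_x})_{x\in I}\in A\big\},\\
E_3&=\Big\{\int_1^\infty Z_x\,dx\leq t_0\Big\}, & E_4&=\{X<0\text{ on }[S,S+T]\}.
\end{align*}
On the intersection of these events, $S=\int Z_x\,dx\leq T$ and $l^x=Z_x$ for $x\in I$. It suffices to bound the probability of this intersection from below.

The event $E_4$ has positive probability and is independent of the others. The event $E_1$ has positive probability by the support theorem, because $\sqrt Z$ is the modulus of a planar Brownian motion on $[-1,0]$. We take the law of $\sqrt{Z_0}$ given $E_1$ as the initial law of $\Wb$. After $x=1$, $Z$ is a local martingale with bracket $4\int Z$, absorbed at $0$. Given $Z_1=z$, the variable $4\int_1^\infty Z$ is thus distributed as the time a Brownian motion needs to go from $z$ to $0$. Hence $\Pb(E_3\mid Z_1=z)\geq c$ for $z\leq T$.

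On $I$, and until it hits $0$, $\sqrt Z$ has unit volatility and drift $\iota(x)/(2\sqrt{Z_x})$, where $\iota=1$ before $x_0$ and $\iota=-1$ after. By Girsanov's theorem, the restriction to $G$ of its law given $E_1$ has density
\[
\exp\Big(\int_0^1\frac{\iota(x)}{2R_x}\,dR_x-\int_0^1\frac{dx}{8R_x^2}\Big)
\]
with respect to $\Wb$. Since $dR_x/R_x=d\log R_x+dx/(2R_x^2)$, this density is bounded below on $G$. So $\Pb(E_2\mid E_1)\geq c\,\Wb(A)$, and the Markov property of $Z$ gives (ii).

\medskip
(iii) If $\mu=0$, apply (ii) with $A=G$. In general, let $\Pb_0$ be the Girsanov measure that removes the drift. Then $\Pb_0(D)^2\leq\Pb(D)\,\E(d\Pb_0/d\Pb)^2\leq\Pb(D)e^{\bar\mu^2T}$.

\subsection{Proof of Proposition \ref{energy}}
Write $\Oc(t)$ for a random variable whose $L_p$ norm is at most $C_pt$ for every $p$. Sums run over the $h/\delta$ indices with $J_k\subset H$. Put
\[
q_k=q(x_k),\qquad\chi_k(x)=\Psi'(x/\delta-k),\qquad d_k=\frac1\delta\int\psi_k(x)q(x)l^x\,dx.
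\]
Let $M_k(t)=\int_0^t\chi_k(X_s)\,dW_s$ and $M_k=M_k(T)$. The bracket of $M_k$ is at most $C\delta l^*$, so $M_k=\Oc(\sqrt\delta)$.

\medskip
\paragraph{\bf Expansion of $d_k$}
It\^o's formula for $\Psi(X_t/\delta-k)$ and the occupation formula give
\begin{align*}
\frac1\delta\int\psi_k(x)l^x\,dx
&=-2M_k-2\int_0^T\chi_k(X_t)\mu_t\,dt+2\delta\big[\Psi(X_t/\delta-k)\big]_{t=0}^{t=T}\\
&=-2M_k+\Oc(\delta).
\end{align*}
The functions in $\Lambda_\beta$ are $\gamma$-H\"older with a uniform constant. By Proposition \ref{localtime} (i),
\[
\frac1\delta\int\psi_k(x)(q(x)-q_k)l^x\,dx=c_k\delta^\gamma l^{x_k}+\Oc(\delta^{\gamma+1/2}),
\]
where the $c_k$ are deterministic and bounded. As $\gamma>1/2$, we get
\[
d_k=-2q_kM_k+c_k\delta^\gamma l^{x_k}+\Oc(\delta)=\Oc(\sqrt\delta),
\]
and therefore
\begin{equation}\label{expansion}
d_k^2=4q_k^2M_k^2-4\delta^\gamma c_kq_kM_kl^{x_k}+\Oc(\delta^{2\gamma}+\delta^{3/2}).
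\end{equation}
The remainders contribute $\Oc(\delta^{2\gamma-1}+\sqrt\delta)$ to $h^{-1}\sum u(x_k)d_k^2$.

\medskip
\paragraph{\bf Control of the Poisson noise}
Let $\Xi$ be a Poisson process with mean measure $\Pi$. Then $(\int\psi\,d\Xi)^2-\int\psi^2d\Xi$ has mean $(\int\psi\,d\Pi)^2$ and variance
\[
4\Big(\int\psi\,d\Pi\Big)^2\int\psi^2d\Pi+2\Big(\int\psi^2d\Pi\Big)^2.
\]
Given $X$, the $\hat E_k$ are thus independent, with means $d_k^2$ and variances at most $C\big(d_k^2l^*/(n\delta)+(l^*)^2/(n\delta)^2\big)$. Hence
\[
\E\Big(\frac1h\sum u(x_k)(\hat E_k-d_k^2)\Big)^2\leq C\Big(\frac1{nh\delta}+\frac1{n^2h\delta^3}\Big).
\]
This is of the required order, because $1/(nh\delta)$ is the geometric mean of $\delta/h$ and $1/(n^2h\delta^3)$.

\medskip
\paragraph{\bf Control of the main term}
The variables
\[
M_k^2-\langle M_k\rangle_T=2\int_0^TM_k(t)\chi_k(X_t)\,dW_t
\]
are $\Oc(\delta)$. They are orthogonal, because the $\chi_k$ have disjoint supports. Thus
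\[
\Big\|\frac1h\sum4u(x_k)q_k^2\big(M_k^2-\langle M_k\rangle_T\big)\Big\|_2\leq C\sqrt{\delta/h}.
\]
The normalization of $\Psi$ gives $4\langle M_k\rangle_T=4\int\chi_k(x)^2l^x\,dx=\delta l^{x_k}+\Oc(\delta^{3/2})$. By the regularity of $u$, $q$ and $l$,
\[
4u(x_k)q_k^2\langle M_k\rangle_T=\int_{J_k}u(x)q(x)^2l^x\,dx+\Oc(\delta^{3/2}+\delta^2/h).
\]
After summation and division by $h$, these errors are $\Oc(\sqrt{\delta/h})$.

\medskip
\paragraph{\bf Control of the cross term}
The factor $l^{x_k}$ in \eqref{expansion} depends on the whole path, so we use a dyadic decomposition. For a dyadic interval $J\subset H$ of length $|J|\geq\delta$, put
\[
M_J=\sum_{J_k\subset J}u(x_k)c_kq_kM_k.
\]
This stochastic integral has bracket at most $C|J|l^*$, so $M_J=\Oc(|J|^{1/2})$. Let $S_j=\sum l^{\min J}M_J$, where the sum is over the dyadic subintervals of $H$ of length $2^{-j}h$. Then $S_0=\Oc(\sqrt h)$. If $J^+$ denotes the dyadic parent of $J$,
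\[
S_j-S_{j-1}=\sum_{|J|=2^{-j}h}\big(l^{\min J}-l^{\min J^+}\big)M_J=\Oc(h),
\]
since each of the $2^j$ terms is $\Oc(2^{-j}h)$. Taking $2^j=h/\delta$ and using $\gamma>1/2$, we get
\[
\Big\|\frac{\delta^\gamma}h\sum u(x_k)c_kq_kM_kl^{x_k}\Big\|_2\leq C\delta^\gamma\big(h^{-1/2}+\log(1/\delta)\big)\leq C\sqrt{\delta/h}.
\]
Adding the bounds proves the proposition.

\subsection{Proof of Proposition \ref{upper}}
Fix $H$ and put
\[
B=\frac1h\int_HU(x)U(x)^Tq(x)l^x\,dx,\qquad Y=\frac1h\int_HU(x)q(x)^2l^x\,dx.
\]
Let $|\cdot|$ denote the Euclidean or operator norm. On $D$ we have $ql\geq\rho\nu T$, so the smallest eigenvalue of $B$ is at least a constant $c_0>0$. The Poisson variance formula gives $\E|\hat B-B|^2\leq C/(nh)$. The event $\{|\hat B-B|>c_0/2\}$ thus has probability at most $C/(nh)$, and $|\hat q-q|\leq L$ on it.

By Taylor's formula, there is a vector $\vartheta$ with $|\vartheta|\leq C$ and $\sup_H|q-U^T\vartheta|\leq Ch^\beta$. Then $|Y-B\vartheta|\leq Ch^\beta l^*$. On $D\cap\{|\hat B-B|\leq c_0/2\}$,
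\[
|\hat B^{-1}\hat Y-\vartheta|\leq\frac2{c_0}|\hat Y-\hat B\vartheta|\leq C\big(|\hat Y-Y|+h^\beta l^*+|\hat B-B|\big).
\]
Proposition \ref{energy} applies to each coordinate of $\hat Y-Y$, and projection on $[\rho,L]$ does not increase the error. Also $1/(nh)\leq\delta/h+1/(n^2h\delta^3)$. Integrating over $I$ and dividing by $\Pb(D)\geq c$ gives \eqref{riskbound}.

With \eqref{bandsmooth}, the bound is $C(n^{-\beta/(2\beta+1)}+n^{-(2\gamma-1)})$. The first term dominates when $\beta\geq1$. For $\beta<1$ it dominates exactly when $4\beta^2-\beta-1\geq0$, that is, when $\beta\geq\beta_*$. With \eqref{bandrough}, the first, second and fourth terms of \eqref{riskbound} are of order $n^{-2\kappa(\beta)}$ by \eqref{calibration}. The third is at most the fourth, because $n\delta^2\leq1$.

\subsection{Proof of Proposition \ref{lowersmooth}}
Take $h$ and $\delta$ from the formulas in \eqref{bandsmooth}, now for any $\beta>1/2$. Then $\delta\leq Ch^2$. Let $a=c_1h^\beta$ with $0<c_1\leq1$, and consider the deterministic functions
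\[
s^0=1,\qquad s^1(x)=1+a\,\Phi(x/h).
\]
Conditions (i) and (ii) of Proposition \ref{assouad} hold if $c_1$ is small. For (iii) we use \eqref{split}, whose derivation needed only that $s$ is independent of $R$ and equals $1$ at $h$. Here $\Qc_0=\tilde\Qc_0$. Write $s=s^1$. The constants below do not depend on $c_1$.

Between the grid points $i\delta$ and $(i+1)\delta$,
\[
|sR-\bar F-b|\leq a|b|+Ca\frac\delta h\big(|R_i|+|R_{i+1}|\big).
\]
Apply \eqref{poissontv} given $R$, and then Jensen's inequality. This gives
\[
\TV(\Qc_1,\tilde\Qc_1)^2\leq Cnha^2\big(\delta+\delta^2/h^2\big)\leq Cnha^2\delta.
\]
Given the past, $F_{i+1}$ has law $\Nc(F_i,\delta)$ if $\omega=0$. If $\omega=1$, it has law $\Nc(F_i+(s_{i+1}-s_i)R_i,\delta s_{i+1}^2)$. By \eqref{gausskl},
\[
\KL\big(\mathcal L_1(F)\,\|\,\mathcal L_0(F)\big)\leq C\frac h\delta\Big(\frac{a^2\delta}{h^2}+a^2\Big)\leq\frac{Ca^2h}\delta.
\]
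Both bounds are at most $Ca^2h\sqrt n\leq Cc_1^2$. By Pinsker's inequality, (iii) holds for small $c_1$. Hence $\mathbf R_n(\beta)\geq ca^2\geq cn^{-\beta/(2\beta+1)}$. The last statement follows from Proposition \ref{upper}.

\subsection{Proof of Proposition \ref{impossible}}
Let $A$ be the set of $R\in G$ such that $R^2/r^2\in\Lambda_\beta$. For $\beta<1/2$, the $\beta$-H\"older constant of a Brownian path on $I$ is arbitrarily small with positive probability. By the choice of $\eta$, this gives $\Wb(A)>0$.

Let $R$ and $\tilde R$ be independent with law $\Wb(\cdot\mid A)$, and use $q=\tilde R^2/r^2$ as a prior. By \eqref{transfer}, every estimator satisfies
\[
\mathbf R(\tilde q,\beta)\geq c\,\E\|\tilde q(\Xi)-\tilde R^2/r^2\|_I^2,
\]
where $\Xi$ is conditionally Poisson with intensity $nR^2\tilde R^2/r^2$. The triples $(\Xi,R,\tilde R)$ and $(\Xi,\tilde R,R)$ have the same law. The last expectation therefore equals
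\[
\frac12\,\E\Big(\|\tilde q-\tilde R^2/r^2\|_I^2+\|\tilde q-R^2/r^2\|_I^2\Big)\geq\frac1{4r^4}\,\E\|R^2-\tilde R^2\|_I^2.
\]
The right side is positive, since $\Wb$ has no atoms, and it does not depend on $n$.

\begin{thebibliography}{99}

\bibitem{barlow}
M.~T. Barlow and M. Yor.
Semi-martingale inequalities via the Garsia--Rodemich--Rumsey lemma, and applications to local times.
\emph{Journal of Functional Analysis}, 49:198--229, 1982.

\bibitem{bickel}
P.~J. Bickel and Y. Ritov.
Estimating integrated squared density derivatives: sharp best order of convergence estimates.
\emph{Sankhy\=a A}, 50:381--393, 1988.

\bibitem{bouleau}
N. Bouleau and M. Yor.
Sur la variation quadratique des temps locaux de certaines semimartingales.
\emph{C. R. Acad. Sci. Paris}, 292:491--494, 1981.

\bibitem{dekel}
O. Dekel, J. Ding, T. Koren and Y. Peres.
Bandits with switching costs: $T^{2/3}$ regret.
In \emph{Proceedings of the 46th ACM Symposium on Theory of Computing}, 2014.

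\bibitem{delattre}
S. Delattre, C.~Y. Robert and M. Rosenbaum.
Estimating the efficient price from the order flow: a Brownian Cox process approach.
\emph{Stochastic Processes and their Applications}, 123:2603--2619, 2013.

\bibitem{deschatre}
T. Deschatre.
Local polynomial estimation of the intensity of a doubly stochastic Poisson process with bandwidth selection procedure.
arXiv:1811.11614, 2018.

\bibitem{dolmeta1}
P. Dolmeta and M. Giordano.
Gaussian process methods for covariate-based intensity estimation.
arXiv:2505.20157, 2025.

\bibitem{dolmeta2}
P. Dolmeta and M. Giordano.
A nonparametric Bayesian analysis of independent and identically distributed observations of covariate-driven Poisson processes.
arXiv:2509.02299, 2025.

\bibitem{gloter}
A. Gloter and J. Jacod.
Diffusions with measurement errors. I. Local asymptotic normality.
\emph{ESAIM: Probability and Statistics}, 5:225--242, 2001.

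\bibitem{hastie}
T. Hastie and W. Fithian.
Inference from presence-only data; the ongoing controversy.
\emph{Ecography}, 36:864--867, 2013.

\bibitem{jacod}
J. Jacod, Y. Li, P.~A. Mykland, M. Podolskij and M. Vetter.
Microstructure noise in the continuous case: the pre-averaging approach.
\emph{Stochastic Processes and their Applications}, 119:2249--2276, 2009.

\bibitem{klutchnikoff}
N. Klutchnikoff and G. Massiot.
Kernel estimation of the intensity of Cox processes.
arXiv:1605.06703, 2016.

\bibitem{knight}
F.~B. Knight.
Random walks and a sojourn density process of Brownian motion.
\emph{Transactions of the American Mathematical Society}, 109:56--86, 1963.

\bibitem{munk}
A. Munk and J. Schmidt-Hieber.
Nonparametric estimation of the volatility function in a high-frequency model corrupted by noise.
\emph{Electronic Journal of Statistics}, 4:781--821, 2010.

\bibitem{nielsen}
J.~P. Nielsen and O.~B. Linton.
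Kernel estimation in a nonparametric marker dependent hazard model.
\emph{The Annals of Statistics}, 23:1735--1748, 1995.

\bibitem{perkins}
E. Perkins.
Local time is a semi-martingale.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 60:79--117, 1982.

\bibitem{ray}
D. Ray.
Sojourn times of diffusion processes.
\emph{Illinois Journal of Mathematics}, 7:615--630, 1963.

\bibitem{reiss}
M. Rei\ss.
Asymptotic equivalence for inference on the volatility from noisy observations.
\emph{The Annals of Statistics}, 39:772--802, 2011.

\bibitem{revuz}
D. Revuz and M. Yor.
\emph{Continuous Martingales and Brownian Motion}. Third edition, Springer, 1999.

\bibitem{tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{utikal}
K.~J. Utikal.
Nonparametric inference for a doubly stochastic Poisson process.
\emph{Stochastic Processes and their Applications}, 45:331--349, 1993.

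\bibitem{wang}
L. Wang, L.~D. Brown, T.~T. Cai and M. Levine.
Effect of mean on variance function estimation in nonparametric regression.
\emph{The Annals of Statistics}, 36:646--664, 2008.

\bibitem{yara}
A. Yara and Y. Terada.
Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning.
arXiv:2611.03552, 2026.

\end{thebibliography}

\end{document}
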